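# The Throughput Cost of Learning While Scheduling in Multi-Server Systems with Drifting Statistics: A Two-Thirds Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler that must learn the service rates of a multi-server system while they drift cannot use the whole capacity region. This paper determines how much it has to give up. Suppose that all rates change by at most $d$ per slot and that the load is feasible over windows of at most $W$ slots. Suppose also that the service rate matrix stays within distance $\rho$ of matrices that share their optimal assignments of job types to servers. We prove that the minimax throughput loss is

$$\Theta\big(\min\{d^{2/3}+dW+\rho,\ d^{1/3}\}\big),$$

with no logarithmic gap. The lower bound $d^{2/3}$ holds near every interior rate matrix, even with constant and known arrival rates. Hence no policy attains the almost linear loss suggested by Yang, Srikant and Ying. The upper bound shows that, near almost every matrix and for fixed $W$, the loss is the square of the rate $d^{1/3}$ that governs drifting bandits. One policy, which is told only $d$, attains the bound for all $W$ and $\rho$.

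## 1 Introduction

In a computing cluster, a crowdsourcing platform or a clinic, the duration of a job depends on which server receives it. The scheduler discovers these durations only by making assignments. With known service rates $\mu_{ij}$, MaxWeight [2] stabilizes every load inside the capacity region. Stability remains achievable when the rates are unknown but fixed. When they keep changing, learning never ends, and part of the region is lost.

Yang, Srikant and Ying [1] analyzed MaxWeight with discounted UCB in this setting. They proved stability once the traffic slackness exceeds a threshold, the *throughput loss*, and argued that this loss is almost linear in the speed $d$ of the drift. We ask how small any policy can make it.

The answer depends on comparative advantage. Take two job types, two servers, and a load that is feasible in every slot. If the determinant $\mu_{11}\mu_{22}-\mu_{12}\mu_{21}$ may change sign, the loss is of order $d^{1/3}$. If it never changes sign, the loss is of order $d^{2/3}$. This holds even though the determinant may vanish and each rate may wander over its whole range. Three lines of earlier work are relevant.

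**Stationary Systems:** With fixed rates, learning has only a transient cost. It is measured by queue regret [3, 5] or by the largest time-averaged backlog [4]. The lower bounds in these papers do not imply any loss of capacity.

**Nonstationary Systems:** Nguyen and Modiano [7] obtain throughput optimality when the total variation of the rates is sublinear in time. The policies of [8, 9] need a stabilizing reference policy whose variation is sublinear. Neither condition covers persistent drift. For bandits whose means drift at speed $d$, the minimax regret per slot is $\tilde\Theta(d^{1/3})$ [10, 11]. Inserting such a learner into MaxWeight gives a loss of that order. The $d^{1/3}$ end of our formula adapts these bandit arguments, and our contribution lies below it.

**Rate-Oblivious Policies:** In stationary systems, policies that do not estimate the service rates can be throughput optimal if the activity graph is a tree [12], or if the rates factor into a job term and a known server speed [13]. For general rates, switching-curve policies of this kind fail already with two types and two servers [14]. These papers do not quantify the cost of drift.

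Our contributions are the following.

- **Theoretical Results:** Theorem 1 shows that every policy loses $\Omega(d^{2/3})$ near every interior rate matrix. It also identifies two further sources of loss: long feasibility windows and reversals of comparative advantage. Theorem 2 gives a policy that matches all three bounds up to constants.

- **Methodology:** The lower bound hides a correlation between the need to share a server and the benefit of sharing it. A decoy state keeps even atypical observations from exposing this correlation. The upper bound estimates an efficient allocation and then uses a gambler's-ruin rule that makes the loss *quadratic* in the estimation error.

Several ingredients are borrowed. The chambers of Section 2 correspond to regular triangulations of a product of simplices [15]. The acyclicity step in Lemma 3 is Postnikov's compatibility criterion [16]. Constant regret against one favored comparator was studied in [17, 18]. Staying with an arm while it performs well is a classical rule [19], and freezing queue lengths over frames follows [6].

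## 2 Model

We use the model of [1]. There are $I\ge2$ job types and $J\ge2$ servers. In slot $t$, queue $i$ receives $A_i(t)\in\{0,\dots,U_A\}$ jobs, with mean $\lambda_i(t)$. A type-$i$ job begun at server $j$ in slot $t$ occupies that server, without preemption, for $S_{ij}(t)\in\{1,\dots,U_S\}$ slots, with mean $1/\mu_{ij}(t)$. All these variables are independent. An *environment* is a choice of their distributions, made in advance. We assume $U_S\ge2$ and $U_A\ge J$.

Let $Q_i(t)$ be the number of type-$i$ jobs present, with $Q(0)=0$. A policy observes arrivals and completions, and it may randomize or idle. It is *stable* if $\limsup_n\frac1n\sum_{t<n}E\|Q(t)\|_1<\infty$. We write $Y_{ij}(t)=1$ if server $j$ works on type $i$ in slot $t$, and $B_{ij}(t)=1$ if it begins such a job in that slot. Otherwise these indicators are zero.

An *allocation* is a matrix $\alpha\ge0$ with $\sum_i\alpha_{ij}=1$ for every $j$. It provides the service rates $s_i(\alpha,\mu)=\sum_j\alpha_{ij}\mu_{ij}$. As in [1], we write $\lambda+\delta\mathbf 1\in\mathcal C(W)$ if there are allocations $\alpha(t)$ such that every $t$ starts a window of some length $1\le w\le W$ with

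$$\sum_{\tau=t}^{t+w-1}\big(\lambda(\tau)+\delta\mathbf 1\big)\le\sum_{\tau=t}^{t+w-1}s\big(\alpha(\tau),\mu(\tau)\big).\tag{1}$$

An environment has *drift* $d$ if every $\lambda_i(t)$ and $\mu_{ij}(t)$ changes by at most $d$ per slot.

A matching of some types to some servers is *optimal* for $\mu$ if it maximizes the product of its rates among the matchings of those same types and servers. A matrix in $[1/U_S,1]^{I\times J}$ is *generic* if every square submatrix has a unique optimal matching, and *tied* otherwise. Almost every matrix is generic. The *chamber* of a generic matrix $\nu$ is

$$\mathcal M_\nu=\big\{\mu\in[1/U_S,1]^{I\times J}:\ \text{every matching optimal for }\nu\text{ is optimal for }\mu\big\}.$$

There are finitely many chambers, and each is a convex polytope in the coordinates $\log\mu_{ij}$. For $I=J=2$ they are the two sets on which the determinant is nonnegative or nonpositive. Product matrices $\mu_{ij}=a_ib_j$ belong to every chamber. An environment has *reversal* $\rho$ if there is one chamber such that every $\mu(t)$ is within distance $\rho$ of it.

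The *minimax throughput loss* $\delta^*(d,W,\rho)$ is the infimum of those $\delta>0$ for which a single policy is stable in all environments with drift $d$, reversal $\rho$ and $\lambda+\delta\mathbf 1\in\mathcal C(W)$.

Unmarked norms and distances are maximum norms. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $I,J,U_A,U_S$ unless stated otherwise. We always take $d>0$ sufficiently small. A sequence is *slow* if it changes by $O(d)$ per slot.

## 3 Algorithm

Put $T=\lfloor d^{-2/3}\rfloor$ and $\epsilon=T^{-1/2}$, so that $d\le\epsilon^3$. Let $K\ge1$ be a constant, to be fixed in Appendix B.3. We first explain how to serve a set $\mathcal I$ of types whose queues cannot run out, given weights $q_i\in(0,1]$ with $\max_{i\in\mathcal I}q_i=1$.

Consider a walk that starts at $1$ and has independent $\pm1$ steps of mean $\beta$. Let $\kappa$ be its hitting time of $0$, and put $\ell_h(\beta)=E\min\{\kappa,h\}$. The function $\ell_h$ is continuous and nondecreasing, and $\ell_h(0)\asymp\sqrt h$ (Appendix D.4).

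**Plans.** A plan consists of an allocation $\hat\alpha$ on $\mathcal I$ and rate estimates $\hat\mu_{ij}\in[1/U_S,1]$. It determines

$$\hat p_{ij}=\hat\alpha_{ij}\hat\mu_{ij},\qquad \hat r_j=\sum_iq_i\hat p_{ij},\qquad \bar p_{ij}=\hat p_{ij}+K\epsilon,$$

$$h_{ij}=\lceil 8/\bar p_{ij}^2\rceil,\qquad m_{ij}=\lceil T\bar p_{ij}/\ell_{h_{ij}}(0)\rceil .$$

Since $\epsilon\le\bar p_{ij}\le2$, we have $h_{ij}\ge2$ and, with constants independent of $K$,

$$h_{ij}\asymp\bar p_{ij}^{-2},\qquad m_{ij}\asymp T\bar p_{ij}^2.\tag{2}$$

**Excursions.** In a type-$i$ excursion, server $j$ sets a counter to $1$ and serves type-$i$ jobs one after another. After a job of duration $S$, the counter goes up by one with probability

$$\frac12+\frac{q_i-\hat r_jS}{2U_S},$$

and down by one otherwise. The excursion ends when the counter reaches $0$ or after $h_{ij}$ jobs.

**Cycles.** A cycle of server $j$ has $T$ rounds, some of which may be empty. Round $n$ consists of $\lfloor nm_{ij}/T\rfloor-\lfloor(n-1)m_{ij}/T\rfloor$ excursions of each type $i$. Some $\hat p_{ij}$ is at least $1/(IU_S)$. So by (2), a cycle lasts between $cT$ and $T_1/2$ slots, where $T_1=C_0T$ and the integer $C_0$ does not depend on $K$.

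**Runs.** An allocation is *$\nu$-efficient* if every matching in its support is optimal for $\nu$. A *$\nu$-run* consists of $T$ epochs of $T_1$ slots. Each server performs cycles back to back. A cycle uses the plan of the epoch in which it begins, and the first plan is arbitrary.

The first cycle that a server begins in an epoch also ends in that epoch. At the end of the epoch, the next plan is computed as follows.

- $\hat\lambda$ is the average arrival vector of the epoch.
- $1/\hat\mu_{ij}$ is the average duration of the opening jobs of the $m_{ij}$ type-$i$ excursions in that first cycle.
- $(\hat\alpha,\hat\theta)$ minimizes $\|s(\alpha,\hat\mu)-\hat\lambda-\theta\mathbf 1\|$ over $\nu$-efficient allocations $\alpha$ and real $\theta$, with all vectors restricted to $\mathcal I$.

We also use the Exp3 algorithm. Consider $M$ arms, $n$ rounds, and losses in $[0,1]$ that may depend on earlier rounds. The expected total loss of Exp3 exceeds that of any fixed arm by at most $\sqrt{2nM\log M}$ [20, Theorem 3.1].

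A *bandit run* also lasts $TT_1$ slots. Each server chooses its jobs by Exp3 with horizon $T$, restarted every $T$ slots. The arms are the types with $q_i\ge1/U_S$, and a job of duration $S$ has loss $S/(q_iU_S^2)$.

> **Algorithm 1: Planning with Excursions.** Divide time into frames of $H=T^3T_1$ slots. At the start of each frame:
>
> 1. Set $\mathcal I=\{i:Q_i\ge J(H+1)\}$. If $\mathcal I$ is empty, schedule arbitrarily during this frame.
> 2. Otherwise set $q_i=Q_i/\|Q\|$ on $\mathcal I$ and $q_i=0$ elsewhere.
> 3. Perform $T^2$ runs, selected by a fresh copy of Exp3. Its arms are the bandit run and one $\nu$-run per chamber. The loss of a run is $1-\sum_{t,i,j}q_iB_{ij}(t)/(JTT_1)$.

When a run ends, jobs in service are completed and unfinished cycles are abandoned. The queues in $\mathcal I$ have waiting jobs throughout the frame.

## 4 Main Result

### 4.1 Lower Bounds

**Theorem 1.** *Fix $\mu^0\in(1/U_S,1)^{I\times J}$, and let constants depend also on $\mu^0$. In each case below there is a constant arrival rate vector $\lambda$ with the following property. Every policy is unstable in some environment that has these arrival rates, has drift $d$, and satisfies $\sup_t\|\mu(t)-\mu^0\|\le Cd^{1/3}$ and $\lambda+\delta\mathbf 1\in\mathcal C(W)$.*

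*(a) $W=1$ and $\delta=c\,d^{2/3}$.*

*(b) $W\ge d^{-1/3}$ and $\delta=c\min\{dW,d^{1/3}\}$.*

*(c) $\mu^0$ is tied, $W=1$, $\rho\ge d^{2/3}$ and $\delta=c\min\{\rho,d^{1/3}\}$. In this case we also have $\sup_t\|\mu(t)-\mu^0\|\le\rho$.*

The proof is in Appendix A.

**Relation to the Almost Linear Loss:** The discussion after Theorem 1 of [1] arrives at a loss of $\tilde\Theta(d)$ by keeping only the second of the two conditions in its Assumption 1. Its $d$ bounds the variation during one service, so it agrees with ours up to a factor $U_S$. Part (a) shows that no policy can deliver this guarantee from that condition alone. The formal theorems of [1] impose a further condition on the variation and are not contradicted.

### 4.2 A Matching Upper Bound

Write $\Lambda=\min\{d^{2/3}+dW+\rho,\ d^{1/3}\}$.

**Theorem 2.** *Consider an environment with drift $d$, reversal $\rho$ and $\lambda+\delta\mathbf 1\in\mathcal C(W)$. If $\delta\ge C\Lambda$, then under Algorithm 1*

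$$\limsup_{n\to\infty}\frac1n\sum_{t<n}E\|Q(t)\|_1\le\frac{C\,(d^{-8/3}+W)}{\delta}.$$

**Corollary 1.** *Uniformly in $W\ge1$ and $\rho\ge0$,*

$$\delta^*(d,W,\rho)\asymp\min\{d^{2/3}+dW+\rho,\ d^{1/3}\}.$$

*Suppose instead that $W$ is fixed and the rates are confined to a small fixed neighborhood of $\mu^0\in(1/U_S,1)^{I\times J}$. Then the minimax loss is $\Theta(d^{2/3})$ if $\mu^0$ is generic and $\Theta(d^{1/3})$ if $\mu^0$ is tied.*

The proofs are in Appendices B and C.

**Throughput Loss and Regret:** Every matrix has weights $q$ at which some server is indifferent between two types. At those weights, the regret against MaxWeight with known rates is $\Omega(d^{1/3})$ per slot (Appendix A.3). Therefore Theorem 2 cannot be obtained from a regret bound that is uniform in the weights. Near a generic matrix, the loss is the square of this regret.

**Scope:** The lower bounds use constant arrival rates and apply directly to the model of [1]. Our upper bound below $d^{1/3}$ needs the arrival rates to drift slowly too, which [1] does not require. Our queue length bound is also larger than the $O(1/\delta)$ bound that [1] proves at larger slackness. We have not optimized the dependence on $I$ and $J$.

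## 5 Proof Roadmaps

The four lemmas in this section are proved in Appendix D. The first one handles nonpreemption in both theorems.

**Lemma 1.** *Fix a server $j$ and an interval of $n$ slots. Let $f_i(t)$ be bounded slow sequences that are determined at the start of the interval. Under any policy, conditionally on the past,*

$$E\sum_{t,i}Y_{ij}(t)f_i(t)=E\sum_{t,i}B_{ij}(t)\frac{f_i(t)}{\mu_{ij}(t)}+O(1+dn).$$

### 5.1 Lower Bounds: Theorem 1

For part (a), the load requires one server to lend a small fraction $a(t)$ of its time to a second type. Lending changes its weighted service rate by $g(t)$. Both quantities are of order $d^{1/3}$. We correlate them so that the feasible allocation gains $E[ag]\asymp d^{2/3}$ per slot.

A policy could try to recover this gain by lending only when its observations suggest that $a$ is large. We prevent this with a decoy state in which $a$ is larger still but $g$ is negative. Parts (b) and (c) use a two-point construction.

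### 5.2 Upper Bound: Theorem 2

Inside a chamber, efficient allocations are enough to serve any feasible load. The next two lemmas apply to any nonempty subset of the types.

**Lemma 2.** *Let $\mu\in\mathcal M_\nu$, $\lambda\ge0$ and $\delta'>0$. If some allocation has $s(\alpha,\mu)\ge\lambda+\delta'\mathbf 1$, then some $\nu$-efficient allocation has $s(\alpha^*,\mu)=\lambda+\theta\mathbf 1$ with $\theta\ge\delta'$.*

An efficient allocation is stably determined by the service it provides. The constant does not deteriorate near a tie.

**Lemma 3.** *Let $\alpha,\alpha'$ be $\nu$-efficient, and let $\mu$ be any matrix with entries in $[1/U_S,1]$. For every real $\theta$,*

$$\|\alpha-\alpha'\|\le C\,\|s(\alpha,\mu)-s(\alpha',\mu)-\theta\mathbf 1\|.$$

The plan therefore has error of order $\epsilon$. Executing it as it stands could lose order $\epsilon$ per slot. Excursions instead give profitable types somewhat more service and unprofitable types somewhat less. This absorbs the first-order error.

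**Lemma 4.** *Let $h\ge2$, $p\sqrt h\asymp1$ and $x(\beta)=p\,\ell_h(\beta)/\ell_h(0)$. Suppose that $p'\ge0$, $\beta\in[-1,1]$ and $u\in\mathbb R$ satisfy $|p'-p|\le\eta$ and $|u-\beta|\le\eta$. Then*

$$u\,x(\beta)\ge u\,p'-C\eta^2 .$$

Here $p$ is the planned job flow, $p'$ is the correct flow, and $u$ is the surplus from one job. The quantity $x(\beta)$ is the flow that the excursions produce. A quadratic Lyapunov argument turns the resulting service guarantee into stability.

## 6 Conclusions

We determined the order of the capacity lost to learning in a multi-server system with drifting rates. The loss is at least of order $d^{2/3}$ near every interior matrix. It has exactly this order when comparative advantages persist and feasibility windows have length $O(d^{-1/3})$. Longer windows or reversals increase it linearly until it reaches $d^{1/3}$. We leave open whether the same formula holds for arrival rates that jump, and whether $O(1/\delta)$ queue lengths are possible near the threshold.

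## Appendix A: Proof of Theorem 1

In this appendix, $T$ and $\epsilon$ are chosen separately for each construction, with $T$ even. Service times take only the values $1$ and $U_S$, so their law is determined by the rate. Near $\mu^0$, both probabilities are smooth functions of the rate and are bounded away from zero. In particular, two rates at distance $O(\epsilon)$ give Kullback–Leibler divergence $O(\epsilon^2)$.

For $0\le t<T$, put $\phi(t)=2\min\{t,T-t\}/T$. Then $\sum_t\phi(t)=T/2$ and $\sum_t\phi(t)^2\ge T/3$.

### A.1 From a Service Deficit to Instability

Each construction gives fixed vectors $q\ge0$ and $s^0\in[0,J]^I$, a number $\Delta\ge cd^{2/3}$, and a random rate path with two properties.

1. For every realization, the constant sequence $s^0$ lies in $\mathcal C(W)$.
2. Under every policy, and for infinitely many $n$,
$$E\sum_{t<n}\sum_{i,j}Y_{ij}(t)\,q_i\mu_{ij}(t)\le n\,(q\cdot s^0-\Delta).\tag{3}$$

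These properties suffice. Let $\delta=c'\Delta$, and take i.i.d. arrivals with mean $\lambda=(1-IU_S\delta)s^0$. Replacing each entry $\alpha_{ij}(t)$ by $(1-IU_S\delta)\alpha_{ij}(t)+U_S\delta$ shows that $\lambda+\delta\mathbf 1\in\mathcal C(W)$.

Apply Lemma 1 to each realization with $f_i=q_i\mu_{ij}$. Since departures never exceed starts, (3) gives

$$E[q\cdot Q(n)]\ge n(\Delta-C\delta-Cd)-C\ge n\Delta/2-C$$

for small $c'$ and $d$. The ratio $q\cdot Q(n)/n$ is bounded. By the reverse Fatou lemma, some realization of the rate path has $\limsup_nE[q\cdot Q(n)]/n>0$. Queues have bounded increments, so the time-averaged expected queue length is unbounded in that environment.

### A.2 Part (a): The Decoy Construction

**Step 1: The Rates.** Label the servers so that server 2 minimizes $\mu^0_{1j}/\mu^0_{2j}$, and set

$$q=(1/\mu^0_{12},\ 1/\mu^0_{22},\ 0,\dots,0).\tag{4}$$

Type 1 maximizes $q_i\mu^0_{ij}$ at every server, and type 2 ties with it at server 2. For small $a\ge0$ and small $g$, define

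$$\mu_{22}=\frac{\mu^0_{22}}{1-a},\qquad \mu_{12}=\mu^0_{12}\Big(\frac1{1-a}+g\Big),\qquad \mu_{11}=\mu^0_{11}-a\mu_{12},\qquad \mu_{21}=\mu^0_{21}\frac{\mu_{11}}{\mu^0_{11}}.$$

All other rates keep their values in $\mu^0$.

Let server 2 give the fraction $a$ of its time to type 1 and the rest to type 2, and let all other servers serve type 1. For every $a$ and $g$, this allocation provides

$$s^0=\Big(\sum_{j\ne2}\mu^0_{1j},\ \mu^0_{22},\ 0,\dots,0\Big).$$

Thus property 1 holds with $W=1$. Type 1 remains best at the servers $j\ne2$, and $q_1\mu_{11}+q_2\mu_{22}=q_1\mu^0_{11}+1-ag$. Hence every schedule satisfies

$$\sum_{i,j}Y_{ij}\,q_i\mu_{ij}\le q\cdot s^0-ag+Y_{12}\,g.\tag{5}$$

Put $\epsilon=T^{-1/2}$ and divide time into blocks of $T$ slots. Each block independently draws a state $k\in\{0,1,2\}$ with probability $\pi_k$, to be fixed below. With time measured from the start of the block, the states are as follows.

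| State | $a(t)$ | $g(t)$ |
|---|---|---|
| 0 | $0$ | $-\epsilon$ |
| 1 | $\epsilon\phi(t)$ | $\epsilon(3\phi(t)-1)$ |
| 2 (decoy) | $2\epsilon\phi(t)$ | $-\epsilon$ |

The rates change by $O(T^{-3/2})$ per slot, including between blocks. We can therefore choose $T\asymp d^{-2/3}$ so that the drift is at most $d$.

**Step 2: Comparing the States.** Fix a block. Condition on all arrivals, the random seed of the policy, and the durations of all jobs begun before the block. Let $\omega$ list the durations of the jobs begun in the block, ordered by starting time and then by server. The type, server and starting time of each job are determined by the earlier entries. So the probability $P_k(\omega)$ in state $k$ is a product of at most $JT$ service-time probabilities. Let $N(\omega)\le T$ be the sum of $Y_{12}(t)$ over the block.

Introduce an auxiliary state $\star$. It has the rates of state 1, except that the single entry $\mu_{12}$ is replaced by its value at $a=\epsilon\phi$ and $g=-\epsilon$. Every rate in state $\star$ is within $O(\epsilon^2)$ of the midpoint of its values in states 0 and 2. Those two values differ by $O(\epsilon)$. Taylor's formula for the log-probabilities gives

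$$P_\star(\omega)\le e^{C\epsilon^2JT}\sqrt{P_0(\omega)P_2(\omega)}.$$

Since $\epsilon^2T=1$, the Cauchy–Schwarz inequality yields $E_\star N\le C\sqrt{E_0N\,E_2N}$.

States $\star$ and 1 differ only for type-1 jobs at server 2, and at most $N$ of these begin in the block. By the chain rule, $\mathrm{KL}(P_\star\|P_1)\le C\epsilon^2E_\star N$. The triangle inequality and the standard bound $\|\sqrt{P_1}-\sqrt{P_\star}\|_2^2\le\mathrm{KL}(P_\star\|P_1)$ give

$$\sqrt{E_1N}\le\sqrt{E_\star N}+\sqrt T\,\big\|\sqrt{P_1}-\sqrt{P_\star}\big\|_2\le C\sqrt{E_\star N}.$$

Combining the two comparisons, there is a constant $C_1$, independent of the policy and of the $\pi_k$, such that

$$E_1N\le C_1\sqrt{E_0N\,E_2N}\le2C_1^2E_0N+\tfrac18E_2N.\tag{6}$$

**Step 3: The Deficit.** Choose $(\pi_0,\pi_1,\pi_2)$ proportional to $(4C_1^2,1,\frac14)$. By (6), over one block,

$$E\sum_tY_{12}(t)g(t)\le\epsilon\,(2\pi_1E_1N-\pi_0E_0N-\pi_2E_2N)\le0.$$

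On the other hand,

$$E\sum_ta(t)g(t)=\pi_1\epsilon^2\sum_t(3\phi^2-\phi)-2\pi_2\epsilon^2\sum_t\phi\ \ge\ \frac{\pi_1\epsilon^2T}4.$$

Together with (5), this proves (3) with $\Delta=\pi_1\epsilon^2/4\asymp d^{2/3}$.

### A.3 Parts (b) and (c): A Two-Point Construction

We adapt the bump construction of [11]. Given $q$, put $z_j=\max_iq_i\mu^0_{ij}$. Suppose that two types $i_+$ and $i_-$ attain $z_{j^*}>0$ at a server $j^*$.

Divide time into periods of $6T$ slots, each with an independent uniform sign $\sigma$. During the first $T$ slots of a period, multiply $\mu^0_{ij^*}$ by $1-\epsilon\phi(t)$ for every $i\ne i_\sigma$. Change nothing else. We require

$$T\le c_1d^{-2/3},\qquad\epsilon\le dT/2,\tag{7}$$

so the drift is at most $d$.

For small $c_1$, Pinsker's inequality shows that the laws of the first $T$ slots under the two signs have total variation distance at most $C\epsilon\sqrt T\le1/2$. In each of these slots, server $j^*$ therefore works on $i_\sigma$ with probability at most $3/4$. Otherwise its weighted rate is at most $z_{j^*}(1-\epsilon\phi(t))$. Thus (3) holds with $\Delta=z_{j^*}\epsilon/48$ whenever $q\cdot s^0=\sum_jz_j$. It remains to find such a vector $s^0$ with property 1.

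**Part (b).** Use the weights (4), with $j^*=2$ and $\{i_+,i_-\}=\{1,2\}$. Let $T$ be the largest even integer at most $\min\{W/12,c_1d^{-2/3}\}$, and put $\epsilon=dT/2$.

The feasible allocation keeps all servers other than server 2 on type 1. Server 2 serves one of the two types in each slot. Let $D(t)$ be the number of slots it has given to type 1 minus the number given to type 2. In the first $T$ slots of a period it serves $i_\sigma$, which takes $D$ from $0$ to $\pm T$. In the other $5T$ slots it moves $D$ to $0$, then to $T$, then to $-T$, and back to $0$.

This allocation uses only unperturbed rates. Every value of $D$ recurs within $12T\le W$ slots. Over such a window the average service vector is

$$s^0=\Big(\sum_{j\ne2}\mu^0_{1j}+\tfrac12\mu^0_{12},\ \tfrac12\mu^0_{22},\ 0,\dots,0\Big),$$

and $q\cdot s^0=\sum_jz_j$.

**Part (c).** Let $M^+\ne M^-$ be optimal matchings of the same square submatrix, written as 0–1 matrices. Apply duality for the assignment problem to $\log\mu^0$. It gives positive weights $q_i$ on the rows of the submatrix such that, with $q_i=0$ elsewhere, $q_i\mu^0_{ij}=z_j$ on both matchings.

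Among the servers at which the matchings differ, let $j^*$ minimize $z_j$. Let $i_\pm$ be its partner in $M^\pm$. On the servers of the submatrix, put

$$\alpha^\pm_{ij}=\frac{M^+_{ij}+M^-_{ij}}2\pm\frac{z_{j^*}}{2z_j}\big(M^+_{ij}-M^-_{ij}\big).$$

Assign every other server to a fixed type that attains $z_j$. Then $\alpha^\pm$ are allocations, and

$$q_i\big(s_i(\alpha^+,\mu^0)-s_i(\alpha^-,\mu^0)\big)=z_{j^*}\sum_j\big(M^+_{ij}-M^-_{ij}\big)=0.$$

Types with $q_i=0$ receive no service. So both allocations provide the same vector $s^0$, and $q\cdot s^0=\sum_jz_j$.

Under $\alpha^\sigma$, server $j^*$ serves only $i_\sigma$, whose rate is unperturbed. Hence $s^0\in\mathcal C(1)$. Take the largest even $T$ allowed by (7), and put $\epsilon=\min\{\rho,dT/2\}$. This completes the proof. ∎

## Appendix B: Proof of Theorem 2

Fix a frame with $\mathcal I\ne\emptyset$. In B.1–B.3 we assume $d^{2/3}+dW+\rho\le d^{1/3}$, so that $\rho\le\epsilon$. We study a $\nu$-run for the chamber in the definition of reversal, conditionally on the history before the run. Vectors are restricted to $\mathcal I$. Constants are independent of $K$ until $K$ is fixed.

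### B.1 Constructing a Reference Allocation

Let $\log\mu'(t)$ be the Euclidean projection of $\log\mu(t)$ onto the convex set $\log\mathcal M_\nu$. Projection is nonexpansive, so $\mu'$ is slow. Also $\|\mu'(t)-\mu(t)\|\le C\rho$.

Average the allocations in (1) over the window that starts at $t$. Using the drift bound, we obtain an allocation $\alpha$ with

$$s(\alpha,\mu'(t))\ge\lambda(t)+\delta'\mathbf 1,\qquad\delta'=\delta-C(dW+\rho)>0.$$

Any capacity that it gives to types outside $\mathcal I$ can be moved into $\mathcal I$. By Lemma 2, there are $\nu$-efficient allocations $\alpha^*(t)$ with

$$s(\alpha^*(t),\mu'(t))=\lambda(t)+\theta(t)\mathbf 1,\qquad\theta(t)\ge\delta'.\tag{8}$$

The vector $s(\alpha^*(t+1),\mu'(t))-s(\alpha^*(t),\mu'(t))$ is within $O(d)$ of a multiple of $\mathbf 1$. Lemma 3 therefore shows that $\alpha^*$ is slow. Define

$$p^*_{ij}(t)=\alpha^*_{ij}(t)\mu_{ij}(t),\qquad r_j(t)=\sum_iq_ip^*_{ij}(t),\qquad v_{ij}(t)=\frac1{U_S}\Big(q_i-\frac{r_j(t)}{\mu_{ij}(t)}\Big).$$

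We call $v_{ij}(t)\in[-1,1]$ the *surplus* of a type-$i$ job begun at server $j$ in slot $t$. All three sequences are slow, and

$$\sum_ip^*_{ij}(t)v_{ij}(t)=0,\qquad\sum_jr_j(t)\ge q\cdot(\lambda(t)+\delta\mathbf 1)-C(dW+\rho).\tag{9}$$

Let $t_k$ be the first slot of epoch $k$. The error of the plan for that epoch is $e_k=\|\hat p-p^*(t_k)\|$.

### B.2 Bounding the Loss in a Cycle

Fix a server and omit its index. Condition on the start of a cycle in an epoch $k<T$. We show that

$$E[\text{total surplus of the cycle}]\ge-CT(e_k+K\epsilon)^2.\tag{10}$$

Put $p_i=m_i\ell_{h_i}(0)/T$. By (2) and the definition of $m_i$,

$$\epsilon\le\bar p_i\le p_i\le\bar p_i+C\epsilon,\qquad p_i\sqrt{h_i}\asymp1,\qquad h_i\le CT.$$

The cycle lies within epochs $k$ and $k+1$. On these epochs, a slow sequence has total variation $O(dT)=O(\epsilon)$. Let $\eta=C'(e_k+K\epsilon)$ with $C'$ large enough. Then $|p_i-p_i^*(t)|\le\eta$ throughout both epochs.

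**Step 1: One Excursion.** Condition on the start of a type-$i$ excursion in slot $t$, and let $L$ be its number of jobs. Each job begins within $U_Sh_i$ slots of $t$. Its surplus is therefore at least $u=v_i(t)-Cdh_i$.

A job begun in slot $t'$ moves the counter by a step of conditional mean $(q_i-\hat r/\mu_i(t'))/U_S$. This mean is within $|\hat r-r(t')|$ of $v_i(t')$, so it lies in $[u-\eta,u+\eta]\cap[-1,1]$. Couple the counter between the two walks whose step means are the endpoints of this interval. By continuity, $EL=\ell_{h_i}(\beta)$ for some $\beta$ in the interval.

In the notation of Lemma 4, $EL=(T/m_i)\,x(\beta)$. For every $p'\ge0$ with $|p'-p_i|\le\eta$, the expected surplus of the excursion is thus at least

$$u\,EL\ge\frac T{m_i}\big(up'-C\eta^2\big)\ge\frac T{m_i}\big(p'v_i(t)-C\eta^2\big).\tag{11}$$

The last step uses $p'dh_i\le Cd/p_i+C\eta\,dT\le C\eta^2$.

**Step 2: Choosing the Comparison Flow.** Let $\Gamma_i$ be the maximum of $(p^*_i(\tau)-p_i)v_i(\tau)$ over the slots $\tau$ of the two epochs. It is determined at the start of the cycle. In (11), take $p'=p_i^*(\tau)$ at a maximizing $\tau$. Since $|v_i(t)-v_i(\tau)|\le C\epsilon$, the expected surplus of the excursion is at least

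$$\frac T{m_i}\big(p_iv_i(t)+\Gamma_i-C\eta^2\big).\tag{12}$$

**Step 3: Summing over the Excursions.** Let $\tau_n$ be the starting time of round $n$. Let $\chi_n=O(1)$ be the number of type-$i$ excursions in that round. Replacing the starting time of each excursion by that of its round changes the sum of the values $v_i(t)$ by $O(\epsilon)$.

The partial sums of $\chi_n-m_i/T$ lie in $(-1,0]$ and vanish at $n=T$. Summation by parts then gives, on every sample path,

$$\sum_{\text{type-}i\text{ excursions}}v_i(t)=\frac{m_i}T\sum_{n=1}^Tv_i(\tau_n)+O(\epsilon).$$

In (12), this error is multiplied by $Tp_i/m_i=\ell_{h_i}(0)=O(1/\epsilon)$. The resulting $O(1)$ term is absorbed because $T\eta^2\ge1$. Summing (12) over all excursions, the expected surplus of the cycle is at least

$$E\sum_{n=1}^T\sum_i\big(p_iv_i(\tau_n)+\Gamma_i\big)-CT\eta^2\ \ge\ E\sum_{n=1}^T\sum_ip_i^*(\tau_n)v_i(\tau_n)-CT\eta^2.$$

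The last double sum is zero by (9). This proves (10).

### B.3 Bounding the Error of the Plan

Write $E_k$ for expectation given the history at $t_k$. The numbers $m_{ij}$ and $\bar p_{ij}$ of epoch $k$ are known at that time. Let $\hat\mu,\hat\lambda,\hat\alpha$ be the quantities computed at the end of the epoch, and evaluate $\mu,\lambda,\alpha^*,\theta$ at $t_{k+1}$.

The centered durations of the $m_{ij}$ opening jobs are bounded martingale differences. The map $y\mapsto1/y$ is 1-Lipschitz on $[1,U_S]$, and the rates move by $O(\epsilon)$ during an epoch. Hence

$$E_k(\hat\mu_{ij}-\mu_{ij})^2\le C(1/m_{ij}+\epsilon^2),\qquad E_k\|\hat\lambda-\lambda\|^2\le C\epsilon^2.\tag{13}$$

By (8), the pair $(\alpha^*,\theta)$ has residual at most

$$\zeta=\sum_{i,j}\alpha^*_{ij}|\hat\mu_{ij}-\mu_{ij}|+\|\hat\lambda-\lambda\|+C\rho$$

in the minimization that defines $\hat\alpha$. So $s(\hat\alpha,\hat\mu)-s(\alpha^*,\hat\mu)$ is within $2\zeta$ of a multiple of $\mathbf 1$. Lemma 3, applied with the matrix $\hat\mu$, gives $\|\hat\alpha-\alpha^*\|\le C\zeta$. It follows that $e_{k+1}\le C\zeta$.

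We also have $\alpha^*_{ij}\le C(\bar p_{ij}+e_k)$, $m_{ij}\ge cT\bar p_{ij}^2$ and $T\bar p_{ij}^2\ge K^2$. Combining these with (13) gives

$$E_ke_{k+1}^2\le C\epsilon^2+C\sum_{i,j}\frac{(\alpha^*_{ij})^2}{m_{ij}}\le C_2\epsilon^2+\frac{C_2}{K^2}e_k^2.$$

Fix $K\ge1$ with $K^2\ge2C_2$. Since $e_1\le1$ and $T\epsilon^2=1$, summing the recursion yields

$$\sum_{k=1}^TEe_k^2\le C.\tag{14}$$

### B.4 Bounding the Loss in a Frame

**The $\nu$-run.** A server begins $O(1)$ cycles per epoch. The cycles begun in the last epoch contribute $O(T)$ jobs to the run. By (10) and (14), the expected total surplus of the run is at least $-CT$.

Servers never idle during the run. Lemma 1 with $f_i=r_j$ therefore gives

$$E\sum_{t,i}q_iB_{ij}(t)=\sum_tr_j(t)+U_S\,E\sum_{t,i}B_{ij}(t)v_{ij}(t)+O(1+dTT_1)\ge\sum_tr_j(t)-CT.$$

The run lasts $TT_1\asymp T^2$ slots, so the last term costs $O(\epsilon^2)$ per slot. By (9), with $R(t)=\lambda(t)+\delta\mathbf 1$,

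$$E\sum_{t,i,j}q_iB_{ij}(t)\ge\sum_t\big(q\cdot R(t)-C\Lambda\big).\tag{15}$$

**The bandit run.** In the remaining case $\Lambda=d^{1/3}$. We prove (15) for the bandit run, now with $R(t)=s(\alpha(t),\mu(t))$ from (1).

Let $z_j(t)=\max_iq_i\mu_{ij}(t)\in[1/U_S,1]$. A maximizing type has $q_i\ge1/U_S$, so it is an arm. At most $T$ jobs begin at server $j$ between two restarts, and we pad the remaining rounds with zero losses. Compare Exp3 with the type that is best at the restart. Over these $T$ slots,

$$E\sum_{t,i}B_{ij}(t)\Big(\frac1{q_i\mu_{ij}(t)}-\frac1{z_j(t)}\Big)\le C\sqrt T+CdT^2\le C\epsilon T,$$

where $i$ ranges over the arms. Each bracket is nonnegative, and $z_j/\mu_{ij}-q_i$ equals the bracket times $q_iz_j\le1$. Apply Lemma 1 with $f_i=z_j$ and use $\sum_jz_j(t)\ge q\cdot R(t)$. This gives (15).

**Selecting the runs.** In either case, one fixed arm of the outer Exp3 satisfies (15), whatever happened before the run. The regret over $T^2$ runs is $O(T)$ in normalized units. This amounts to $O(H/T)=O(\Lambda H)$ weighted jobs. Hence (15) holds for Algorithm 1 over the whole frame, conditionally on its start. Departures and starts differ by at most $J$, so (15) also holds for departures.

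### B.5 Telescoping Sum

Let $\bar Q(t)$ be the queue vector at the start of the frame containing $t$, with the entries outside $\mathcal I$ set to zero. Then $\|\bar Q(t)-Q(t)\|\le CH$, and $\bar Q=\|\bar Q\|\,q$ when $\mathcal I\ne\emptyset$. Over one frame, $\|Q\|_2^2$ increases by at most

$$2\bar Q\cdot(\text{arrivals}-\text{departures})+CH^2.$$

Sum over frames and use (15). For every multiple $n$ of $H$,

$$0\le E\|Q(n)\|_2^2\le2E\sum_{t<n}\Big(\bar Q(t)\cdot(\lambda(t)-R(t))+C\Lambda\|\bar Q(t)\|_1\Big)+CHn.\tag{16}$$

Partition time into consecutive windows from (1). For both choices of $R$, the bounded vector $\lambda+\delta\mathbf 1-R$ has a nonpositive sum over each window. Within a window, $\bar Q$ varies by at most $C(H+W)$. The final incomplete window contributes at most $CWn$ to the sum below, because $\|\bar Q\|\le Cn$. Therefore

$$\sum_{t<n}\bar Q(t)\cdot(\lambda(t)+\delta\mathbf 1-R(t))\le C(H+W)n.$$

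Substituting this into (16) gives

$$(\delta-C\Lambda)\sum_{t<n}E\|\bar Q(t)\|_1\le C(H+W)n.$$

Choose the constant in the theorem so that $\delta-C\Lambda\ge\delta/2$. The result follows from $\|Q-\bar Q\|\le CH$, $\delta\le J$ and $H\asymp d^{-8/3}$. ∎

## Appendix C: Proof of Corollary 1

The upper bounds follow from Theorem 2, since a small neighborhood of a generic matrix lies in its chamber.

For the lower bound on $\delta^*$, apply Theorem 1(a) and (b) at a fixed generic interior matrix. For small $d$, these environments have reversal $0$. Apply Theorem 1(c) at an interior matrix with equal entries, which is tied and belongs to every chamber. Note that $\mathcal C(1)\subseteq\mathcal C(W)$, and that an environment with a given slackness also has every smaller slackness. If $W<d^{-1/3}$ or $\rho<d^{2/3}$, the corresponding term below is already covered by part (a). We obtain

$$\delta^*\ge c\max\big\{d^{2/3},\ \min\{dW,d^{1/3}\},\ \min\{\rho,d^{1/3}\}\big\}\ge c\Lambda/3.$$

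The local lower bounds are Theorem 1(a) and Theorem 1(c) with $\rho=d^{1/3}$. ∎

## Appendix D: Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

A type-$i$ job begun in slot $t$ contributes $S_{ij}(t)f_i(t)+O(d)$ to the sum on the left. The jobs that cross the two ends of the interval cause an error of $O(1)$. The duration $S_{ij}(t)$ is independent of $B_{ij}(t)$ and of the past, and it has mean $1/\mu_{ij}(t)$. Taking expectations proves the lemma. ∎

### D.2 Proof of Lemma 2

For $\xi>0$, put $\mu^\xi_{ij}=\mu_{ij}(\nu_{ij})^\xi$. Since $\mu\in\mathcal M_\nu$, the optimal matchings of $\mu^\xi$ are exactly those of $\nu$.

Maximize $\theta$ over allocations subject to $s(\alpha,\mu^\xi)\ge\lambda+\theta\mathbf 1$, and let $(\alpha^\xi,\theta^\xi)$ be a maximizer. We have $\theta^\xi\ge\delta'-O(\xi)>0$ for small $\xi$. All constraints are tight. Otherwise, a type with excess service could give a little capacity to every other type, and $\theta$ could be increased.

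By linear programming duality, there is a probability vector $y$ such that $\alpha^\xi$ maximizes $y\cdot s(\alpha,\mu^\xi)$. Every pair $(i,j)$ in its support then satisfies

$$y_i\mu^\xi_{ij}=z_j:=\max_{i'}y_{i'}\mu^\xi_{i'j}>0.$$

A matching in the support has product $\prod_jz_j/\prod_iy_i$, taken over its servers and types. No matching of the same servers and types has a larger product. So $\alpha^\xi$ is $\nu$-efficient.

The $\nu$-efficient allocations form a compact set. Any limit point of $(\alpha^\xi,\theta^\xi)$ as $\xi\to0$ has the required properties. ∎

### D.3 Proof of Lemma 3

Put $x=\alpha-\alpha'$ and $\zeta=\|s(\alpha,\mu)-s(\alpha',\mu)-\theta\mathbf 1\|$. Exchanging $\alpha$ and $\alpha'$ if necessary, we may assume $\theta\le0$. Then

$$\sum_jx_{ij}\mu_{ij}\le\zeta\ \text{ for every }i,\qquad\sum_ix_{ij}=0\ \text{ for every }j.\tag{17}$$

Draw an arc $j\to i$ if $x_{ij}>0$, and an arc $i\to j$ if $x_{ij}<0$. Give it size $|x_{ij}|$.

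A simple directed cycle would contain two distinct matchings of the same types and servers. One would lie in the support of $\alpha$, and the other in the support of $\alpha'$. Both would be optimal for $\nu$, which is impossible because $\nu$ is generic. Thus the graph is acyclic.

By (17), the size of any arc is at most $U_S(\zeta+\Sigma)$, where $\Sigma$ is the total size of the arcs leaving its head. Directed paths have fewer than $I+J$ arcs. Induction in reverse topological order now bounds every size by $C\zeta$. ∎

### D.4 Proof of Lemma 4

Monotonicity of $\ell_h$ follows by coupling, and $\ell_h$ is a polynomial in $\beta$. For the symmetric walk,

$$c_k:=P_0(\kappa=2k+1)=\frac1{(k+1)2^{2k+1}}\binom{2k}k\asymp(k+1)^{-3/2},\qquad\sum_{k\ge0}c_k=1.$$

Hence $\ell_h(0)=\sum_{n<h}P_0(\kappa>n)\asymp\sqrt h$.

A path with $\kappa=2k+1$ has $k$ up-steps and $k+1$ down-steps. So $P_\beta(\kappa=2k+1)=c_k(1-\beta)(1-\beta^2)^k$, and

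$$P_\beta(\kappa>n)-P_0(\kappa>n)=\beta P_0(\kappa\le n)+(1-\beta)\sum_{2k+1\le n}c_k\big(1-(1-\beta^2)^k\big).$$

For $n\ge1$ we have $P_0(\kappa\le n)\in[\frac12,1]$. The last term is nonnegative. Since $1-(1-\beta^2)^k\le\min\{1,k\beta^2\}$, that term is at most $C\min\{|\beta|,\beta^2\sqrt n\}$.

Sum over $n<h$ and use $p/\ell_h(0)\asymp1/h\asymp p^2$. For $\beta\in[-1,1]$ and $0<b\le1$, this gives

$$|x(\beta)-p|\le C|\beta|,\qquad x(b)\ge p+cb,\qquad x(-b)\le p-c\min\{b,p\}.\tag{18}$$

The third inequality follows directly when $b\sqrt h$ is below a small constant, and by monotonicity for larger $b$. A walk with step mean $-b$ has $E\kappa=1/b$, so we also have

$$x(-b)\le Cp^2/b.\tag{19}$$

Fix a constant $A\ge2$ with $cA\ge2$, where $c$ is the constant in (18). There are four cases.

1. If $|u|\le A\eta$, then $|\beta|\le(A+1)\eta$. By (18), $|u\,(x(\beta)-p')|\le C\eta^2$.
2. If $u>A\eta$, then $\beta\ge A\eta/2$. By (18), $x(\beta)\ge p+\eta\ge p'$.
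3. If $u<-A\eta$ and $p\ge A\eta$, then $\beta\le-A\eta/2$. By (18), $x(\beta)\le p-\eta\le p'$.
4. If $u<-A\eta$ and $p<A\eta$, then $\beta\le u/2$. By (19), $|u|\,x(\beta)\le Cp^2\le C\eta^2$, while $up'\le0$.

In every case, $u\,x(\beta)\ge up'-C\eta^2$. ∎
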